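# UNRECORDED GROUPS IN OBSERVATIONAL STUDIES: MINIMAX RATES FOR THE AVERAGE TREATMENT EFFECT

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Independently sampled subjects may choose their treatments in groups that the investigator never records. Such dependence leaves the average treatment effect identified and does not change its efficiency bound. We show that it nevertheless changes how accurately the effect can be estimated.

Suppose there are $d$ covariates, the propensity score and outcome regressions have Hölder smoothness $\alpha$ and $\beta$, and groups have at most $K$ members, where $\log n\le K\le n^{1-\delta}$. Up to logarithmic factors, the minimax error is $n^{-1/2}+(n/K)^{-r}$, with
$$r=\frac\beta d+\min\left\{\frac{\alpha}{d+\alpha+\beta},\ \frac{d}{2(d+\beta)}\right\}.$$
If the groups are recorded, the exponent improves to $\beta/d+\min\{\alpha/d,1/2\}$. For unrecorded groups of bounded but arbitrary size, the threshold for root-$n$ estimation moves from the classical $\alpha+\beta=d/2$ to $(\alpha+\beta)(d+2\beta)=d^2$. Even unrecorded pairs can make root-$n$ estimation impossible where it is possible under independence.

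The optimal rate is attained by a doubly robust estimator whose outcome regression is smoothed twice. It uses neither the groups nor sample splitting, and above the threshold it is efficient.

*Keywords and phrases:* Adaptive matching, average treatment effect, dependent treatment allocation, double robustness, minimax rate, random cluster representation, semiparametric efficiency.

## 1 Introduction

Participants in an observational study often influence one another's treatment decisions. Van der Laan, Balzer and Petersen (2012) introduced a model for this situation. Units are sampled independently and then partitioned into groups by a rule that may use all of their covariates. Treatments may be dependent within groups, while each outcome depends only on the unit's own covariates and treatment.

They showed that the canonical gradient of the average treatment effect has the same form as under independent assignment. They also constructed an asymptotically normal targeted minimum loss-based estimator. Their limit theorem takes the assignment mechanism as known and the number of groups as proportional to the sample size. For unknown mechanisms they proposed cross-validation over groups, and for a smaller number $J$ of groups they anticipated a rate of $J^{-1/2}$.

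In an observational study the mechanism is unknown, and often so are the groups. One rarely learns who consulted whom. Since the efficiency bound is unaffected, it is natural to ask whether anything is lost.

The benchmark is the theory for independent assignment. There, root-$n$ estimation is possible when $\alpha+\beta>d/2$ and impossible when $\alpha+\beta<d/2$ (Robins et al. (2008, 2009)). Above this threshold no smoothness of the covariate density is needed (Liu et al. (2017)). The estimators involved combine one unit's treatment residual with another unit's outcome residual, and rely on the two being independent. Cross-fitting has the same purpose (Chernozhukov et al. (2018); Newey and Robins (2018)). Dividing a sample does not produce independent parts when unrecorded groups cross the division.

We determine the cost of this dependence. Writing $a=\alpha/d$ and $b=\beta/d$, our results are as follows.

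| Groups | Exponent of $K/n$ in the minimax error | Root-$n$ threshold for bounded groups |
|---|---|---|
| Recorded | $b+\min\{a,\frac12\}$ | $a+b=\frac12$ |
| Unrecorded | $b+\min\{\frac{a}{1+a+b},\frac1{2+2b}\}$ | $(a+b)(1+2b)=1$ |

The second exponent is strictly smaller for all $\alpha,\beta>0$. When $\alpha=\beta$, the smoothness needed for root-$n$ estimation rises from $d/4$ to $(\sqrt5-1)d/4$. As $\beta\to0$, the required smoothness of the propensity score doubles.

### 1.1 Organization of article

Section 2 defines the estimation problem, and Section 3 gives the lower bound. Sections 4 and 5 present an estimator that attains it. Section 6 treats pairs and other bounded groups, and Section 7 treats recorded groups. Proofs are given in the Appendix.

### 1.2 Novel contributions of this article

To our knowledge, minimax rates in this model have not been studied. The closest work on dependent assignment specifies the dependence, through an observed network (Emmenegger et al. (2022)) or an Ising model (Cattaneo et al. (2025)). Minimax linear methods (Armstrong and Kolesár (2021); Hirshberg and Wager (2021)) bound the bias conditionally on the treatments. Those bounds hold under any dependence, but they do not use smoothness of the propensity score. Cytrynbaum (2026) studies the different minimax problem in which the investigator chooses the design.

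The exponent for unrecorded groups, the analysis of the twice-smoothed estimator, and the two constructions in which dependence imitates confounding are new. Several ingredients are borrowed:

- The estimator has the augmented weighting form of Robins et al. (1994).
- Correlated perturbations of the two regressions come from Robins et al. (2009).
- Section 3 uses the Gaussian representation of the Curie–Weiss model (see Ellis and Newman (1978)) and the random cluster coupling of Edwards and Sokal (1988).
- Section 7 adapts the double cross-fitting of Newey and Robins (2018).

## 2 Definition of Statistical Estimation Problem

### 2.1 Observed data

Let $(W_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, be i.i.d., with $W_i\in[0,1]^d$ and outcomes in $[0,1]$. The binary treatment vector $A^n$ is independent of the counterfactual outcomes given $W^n=(W_1,\ldots,W_n)$. We observe $O_i=(W_i,A_i,Y_i)$, where $Y_i=Y_i(A_i)$. Write $Q_W$ for the law of $W_i$, and let $\mu_t(w)=E(Y(t)\mid W=w)$.

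### 2.2 Likelihood and statistical model

The likelihood is
$$\prod_{i=1}^nQ_W(W_i)\,Q_Y(Y_i\mid A_i,W_i)\prod_{G\in\mathcal G(W^n)}g_G\big((A_i:i\in G)\mid W^n\big).$$
The partition $\mathcal G(W^n)$ and the within-group laws $g_G$ are unknown.

Fix $\alpha,\beta,\delta>0$ and $\epsilon\in(0,1/2)$. Let $K=K_n$ be an integer with $1\le K\le n^{1-\delta}$, and put $J=n/K$. The model $\mathcal M_n(K)$ imposes four conditions.

1. Every group has at most $K$ members.
2. $P(A_i=1\mid W^n)=g(W_i)$, where $\epsilon\le g\le1-\epsilon$.
3. The $C^\alpha$ norm of $g$ and the $C^\beta$ norms of $\mu_0,\mu_1$ are at most $1/\epsilon$.
4. Every dyadic cube of volume at least $1/J$ has $Q_W$-probability between $\epsilon$ and $1/\epsilon$ times its volume.

The $C^s$ norm bounds the derivatives through order $\lceil s\rceil-1$, together with the Hölder constant of order $s-\lceil s\rceil+1$ of the highest ones. Condition 4 holds for every density between $\epsilon$ and $1/\epsilon$, smooth or not.

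Condition 2 says that a propensity score in the usual sense exists. Thus each $O_i$ has exactly the law it would have under independent assignment, which is the case $K=1$. Van der Laan et al. (2012) also allow more general marginal probabilities. Our lower bounds continue to hold in such larger models.

### 2.3 Target statistical parameter

The target is $\psi=E\{\mu_1(W)-\mu_0(W)\}$. Its efficient influence curve is
$$D^*(O)=\frac{A\{Y-\mu_1(W)\}}{g(W)}-\frac{(1-A)\{Y-\mu_0(W)\}}{1-g(W)}+\mu_1(W)-\mu_0(W)-\psi,$$
and the efficiency bound is $\sigma^2=ED^*(O)^2$. Define
$$a_*=\min\left\{a,\frac{1+b}{1+2b}\right\},\qquad \zeta=\frac{1+b}{1+a_*+b},$$
so that
$$r=(a_*+b)\zeta=b+\min\left\{\frac a{1+a+b},\frac1{2+2b}\right\}.$$

We call an error $e_n$ *unavoidable* in a model if
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup_P\ P(|\hat\psi-\psi|\ge e_n)>0.$$
Constants $c,C>0$ depend only on the fixed parameters. All $O_P$ and $o_P$ statements are uniform over the model.

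## 3 A lower bound on the minimax error

**Theorem 1.** *In $\mathcal M_n(K)$, the error*
$$c\left\{n^{-1/2}+(Jn^{1/K})^{-r}(\log n)^{-C}\right\}$$
*is unavoidable. This holds with binary outcomes and a known $Q_W$ that is uniform on a set of volume tending to one. If $a\ge(1+b)/(1+2b)$, it holds even when $g\equiv1/2$ is known.*

The proof gives two explanations of one data set. In the data, treated outcomes are slightly higher in regions where unusually many units are treated.

The first explanation is ordinary confounding: $g$ and $\mu_1$ have aligned bumps. In the second, $g\equiv1/2$, and $\mu_1$ has small oscillations at a much finer scale. Units at the peaks of these oscillations tend to agree with their hidden partners, and units at the troughs tend to disagree. When many units in a region are treated, the treated units therefore come disproportionately from the peaks.

The two explanations produce the same observed data and different treatment effects. The proof is presented in Appendix A.

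## 4 A twice-smoothed doubly robust estimator

For $k$ a power of $2^d$, divide $[0,1]^d$ into $k$ equal cubes. Let $V_k$ consist of the functions that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each cube. Let $k_0,k_1,k_2$ be the largest powers of $2^d$ not exceeding
$$J^{1-a_*\zeta},\qquad J^\zeta,\qquad J/\log^2n,$$
respectively. For large $n$ we have $k_0\le k_1\le k_2$.

**Treatment regression:** Let $\hat g$ be the least squares fit of $A$ on $V_{k_0}$.

**Initial outcome regression:** Let $\tilde\mu_t$ be the least squares fit of $Y$ on $V_{k_2}$ among the units with $A=t$.

**Second smoothing:** Let $\hat\mu_t$ be the least squares fit of the values $\tilde\mu_t(W_i)$ on $V_{k_1}$, using all $n$ units.

**Estimator of the target parameter:** Let $\psi_n$ be the average of the scores
$$\frac{A_i\{Y_i-\hat\mu_1(W_i)\}}{\hat g(W_i)}-\frac{(1-A_i)\{Y_i-\hat\mu_0(W_i)\}}{1-\hat g(W_i)}+\hat\mu_1(W_i)-\hat\mu_0(W_i).\tag{4.1}$$
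Set $\psi_n=0$ if a fit or ratio is undefined.

To see why two smoothings help, suppose the outcome is fitted directly on $V_{k_1}$. A unit's partners then enter or leave the fit according to their treatments, and they carry approximation errors of order $k_1^{-b}$. The resulting bias can be of order $k_1^{-b}k_1/J$. Fitting first at the finest feasible resolution reduces these approximation errors to $k_2^{-b}$. The second fit has weights that do not involve treatment, and it keeps the partners' total influence at $k_1/J$.

### 4.1 Statistical inference

Let $\sigma_n^2$ be the sample variance of the scores (4.1). We use the usual interval $\psi_n\pm1.96\,\sigma_n/\sqrt n$, with no correction for dependence.

## 5 Theorem establishing the rate and asymptotic normality

**Theorem 2.** *In $\mathcal M_n(K)$,*
$$\psi_n-\psi=\frac1n\sum_{i=1}^nD^*(O_i)+O_P\big(J^{-r}\log^{2b}n\big)+o_P(n^{-1/2}),\tag{5.1}$$
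*and the leading term has mean zero and variance $\sigma^2/n$.*

*If $\sqrt n\,J^{-r}\log^{2b}n\to0$, then $\sigma_n^2-\sigma^2=o_P(1)$ and $\sqrt n(\psi_n-\psi)/\sigma_n$ is asymptotically standard normal, uniformly over laws with $\sigma^2$ bounded away from zero.*

Since $n^{1/K}\le e$ for $K\ge\log n$, Theorems 1 and 2 give the minimax rate.

**Corollary 1.** *For $\log n\le K\le n^{1-\delta}$, the minimax error in $\mathcal M_n(K)$ is $n^{-1/2}+J^{-r}$, up to a power of $\log n$ in the second term.*

Thus the rate is generally not $J^{-1/2}$. It is slower when $r<1/2$. When $r>1/2$, efficient root-$n$ inference remains possible with unrecorded groups of size up to $n^{1-1/(2r)}$, apart from logarithms, and this exponent is sharp.

## 6 Observational studies with pairs and other bounded groups

**Corollary 2.** *If $(\alpha+\beta)(d+2\beta)>d^2$, a single estimator is asymptotically efficient in $\mathcal M_n(K)$ for every fixed $K$. If $(\alpha+\beta)(d+2\beta)<d^2$, no estimator is uniformly root-$n$ consistent in $\mathcal M_n(K)$ for any fixed $K>2r/(1-2r)$.*

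Indeed, the two inequalities are equivalent to $r>1/2$ and $r<1/2$. In the first case, tune $\psi_n$ for groups of size $\lceil\log n\rceil$. In the second, apply Theorem 1, noting that $(1+1/K)r<1/2$.

The covariate law in Theorem 1 has thin gaps in its support. The next theorem shows that the threshold does not depend on these gaps. It also covers pairs.

**Theorem 3.** *Fix an integer $L\ge1$ with $a>b/L$ and $\epsilon<1/(2L)$. Suppose that*
$$r_L=\frac{(a+b)(1+b+b/L)}{1+a+b}<\frac12.$$
*Then the error $n^{-r_L}(\log n)^{-C}$ is unavoidable in $\mathcal M_n(2L)$, even when $Q_W$ is known to be uniform on $[0,1]^d$.*

If $r<1/2$, then $r_L\to r$ as $L\to\infty$. Below the threshold of Corollary 2, therefore, no estimator is root-$n$ consistent for all fixed group sizes and overlap constants, even with uniform covariates.

For an example with pairs, take $d=10$, $\alpha=5$ and $\beta=1$. Efficient root-$n$ estimation is possible under independence. If units may decide in unrecorded pairs, no estimator improves on $n^{-0.45}$ by more than a logarithmic factor.

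## 7 Augmenting the data structure with group labels

Suppose now that the realized partition is observed, while the within-group laws remain unknown.

**Theorem 4.** *Let $r_{\rm rec}=b+\min\{a,1/2\}$. With recorded groups, there is an estimator satisfying (5.1) with $J^{-r}\log^{2b}n$ replaced by $J^{-r_{\rm rec}}\log^Cn$. The error*
$$c\left\{n^{-1/2}+(Jn^{1/K})^{-r_{\rm rec}}(\log n)^{-C}\right\}$$
*is unavoidable.*

For bounded groups this restores efficiency whenever $\alpha+\beta>d/2$. The lower bound of Robins et al. (2009) shows that this threshold cannot be improved. The loss in Corollary 2 is thus due entirely to the missing labels.

## 8 Summary

Dependent treatment decisions leave the efficiency bound for the average treatment effect unchanged. When the groups are unrecorded, they change the conditions under which that bound can be attained. We determined the minimax rates with and without group labels, and gave an estimator that is optimal without them. Recording who decided with whom can improve the rate even when groups are small and have no effect on outcomes.

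We have not determined the logarithmic factors, the behavior exactly at the threshold, or the exact exponent for each fixed $K$. For fixed $K$, our bounds place that exponent between $\min\{r,1/2\}$ and $\min\{(1+1/K)r,1/2\}$. The estimator also requires the smoothness indices and an upper bound on the group size.

## References

Armstrong, T. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica 89*, 1141–1177.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M., Y. He, and R. Yu (2025). Robust inference for the direct average treatment effect with treatment assignment interference. arXiv:2502.13238.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal 21*, C1–C68.

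Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Edwards, R. and A. Sokal (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D 38*, 2009–2012.

Ellis, R. and C. Newman (1978). Limit theorems for sums of dependent random variables occurring in statistical mechanics. *Z. Wahrscheinlichkeitstheorie verw. Gebiete 44*, 117–139.

Emmenegger, C., M.-L. Spohn, T. Elmer, and P. Bühlmann (2022). Treatment effect estimation with observational network data using machine learning. arXiv:2206.14591.

Hirshberg, D. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics 49*, 3206–3227.

Liu, L., R. Mukherjee, W. Newey, and J. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

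Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

Robins, J., A. Rotnitzky, and L. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association 89*, 846–866.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics 3*, 1305–1321.

van der Laan, M., L. Balzer, and M. Petersen (2012). Adaptive matching in randomized trials and observational studies. *Journal of Statistical Research 46*, 113–156.

## A Appendix: Proof of Theorem 1

The term $n^{-1/2}$ follows by comparing $\mu_1\equiv1/2$ with $\mu_1\equiv1/2+c/\sqrt n$ under independent fair assignment. We prove the other term. Throughout, $Y(0)$ is an independent fair coin.

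**Scales.** Put $\lambda=\log n$. Let $N$ be the smallest power of $2^d$ that is at least $Jn^{1/K}\lambda^2$, and let $k\asymp N^\zeta$ be a power of $2^d$. Divide the unit cube into $k$ *blocks*, each consisting of $m=N/k$ *cells*. Set
$$\theta=k^{-b}\lambda^{-2-\beta},\qquad\rho=N^{-b}\lambda^{-2-\beta},\qquad\eta=k^{-a_*}\lambda^{-2},\qquad\gamma=\theta\eta/\rho.$$
Since $k^{1+a_*+b}\asymp N^{1+b}$, $(1+2a_*)\zeta\ge1$ and $\zeta>1/2$, we have
$$\gamma m\asymp\lambda^{-2},\qquad\eta^2m\le C\lambda^{-4},\qquad m/k\to0.\tag{A.1}$$

Shrink each cell about its center by the factor $1-1/\lambda$, and let $Q_W$ be uniform on the union of the shrunken cells. Condition 4 holds. For each cell $j$, choose a smooth $\chi_j$ supported in that cell and equal to one on its shrunken copy, with derivatives of order $l$ bounded by $C(\lambda N^{1/d})^l$.

Fix smooth functions $\phi,\phi^*:(0,1)^d\to[0,1]$ of compact support, with $\int\phi>0$ and $\phi^*=1$ on the support of $\phi$. We use the same symbols for their rescaled copies on each block.

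**One data set with two outcome regressions.** Independently in each block, draw $z\in\{-1,1\}^m$ with probability proportional to $\exp(\eta^2Z^2/2)$, where $Z=\sum_jz_j$. Draw independent standard normal variables $u,t_1,\ldots,t_m$. All of these variables are independent of $W^n$. Define
$$u^1=u+\eta Z,\quad t_j^1=t_j,\qquad\qquad u^0=u,\quad t_j^0=t_j+\gamma z_jZ,$$
and, for $h=0,1$,
$$\mu^h(w)=\tfrac12+\phi(w)\Big\{\theta u^h+\rho\sum_jt_j^h\chi_j(w)\Big\}.$$
On the shrunken cell $j$,
$$\mu^0(w)-\mu^1(w)=\theta\eta\,\phi(w)Z(z_j-1).\tag{A.2}$$

With probability $\phi^*(W_i)$, give a unit in cell $j$ the treatment $(1+z_j)/2$. Otherwise use an independent fair coin. Under explanation $h$, set $Y_i(1)=1\{U_i\le\mu^h(W_i)\}$, using the same independent uniform variables $U_i$ for both explanations.

A treated unit has either $\phi(W_i)=0$ or $z_j=1$. By (A.2), the observed data under the two explanations are identical.

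**The regressions are admissible.** The density of $u^1$ is proportional to $e^{-x^2/2}\cosh(\eta x)^m$, so by (A.1) it is at most $e^{-x^2/4}$ for large $n$. Also $|\gamma Z|\le1$. Hence, with probability tending to one, all $|u^h|$ and $|t_j^h|$ are at most $\lambda$. On this event $\mu^h-1/2$ has $C^\beta$ norm $O(1/\lambda)$.

**Treatment under explanation 1.** Regard all $(u^1,t^1)$ as the parameter. The joint density of $(z,u^1)$ in a block is proportional to
$$\exp\{-(u^1)^2/2+\eta u^1Z\}.\tag{A.3}$$
Given the parameter, the $z_j$ are therefore independent with mean $\tanh(\eta u^1)$. Treatments are independent across cells, and
$$g(w)=\tfrac12+\tfrac12\phi^*(w)\tanh(\eta u^1).$$
If $a=a_*$, then $g-1/2$ has $C^\alpha$ norm $O(1/\lambda)$.

If $a\ge(1+b)/(1+2b)$, replace (A.3) by the law under which $z$ is uniform and $u^1$ is an independent standard normal. This makes $g\equiv1/2$. For uniform $z$,
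$$E\exp(xZ^2/2)\le(1-xm)^{-1/2},\qquad0\le x<1/m.\tag{A.4}$$
The Kullback–Leibler divergence of the replacement from (A.3) is the logarithm of the left side at $x=\eta^2$. Summed over blocks, it is at most $N\eta^2$. In this case $a_*\zeta=1/2$, so $N\eta^2\to0$. The replacement thus changes the joint law of the data and $\mu^1$ by $o(1)$ in total variation.

**Treatment under explanation 0.** Given $(u^0,t^0)$, the probability of $z$ is proportional to
$$\exp\Big\{\tfrac12(\eta^2-\gamma^2m)Z^2+\gamma Z\sum_jt_j^0z_j\Big\}\ \propto\ \exp\Big\{\sum_{j<l}\Gamma_{jl}z_jz_l\Big\},$$
where $\Gamma_{jl}=\eta^2-\gamma^2m+\gamma(t_j^0+t_l^0)$. On the event above, $|\Gamma_{jl}|\le C/(m\lambda)$.

Independently for each pair with $\Gamma_{jl}z_jz_l>0$, draw an edge with probability $1-e^{-2|\Gamma_{jl}|}$. We have
$$e^{\Gamma_{jl}z_jz_l}=e^{|\Gamma_{jl}|}\Big[e^{-2|\Gamma_{jl}|}+\big(1-e^{-2|\Gamma_{jl}|}\big)1\{\Gamma_{jl}z_jz_l>0\}\Big].$$
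It follows that, given $(u^0,t^0)$ and the edges, $z$ is uniform on the configurations satisfying $\Gamma_{jl}z_jz_l>0$ along every edge. Each connected component has exactly two such configurations, and they are opposite.

Include the edges in the parameter. Given this parameter, treatments are independent across components and $g\equiv1/2$.

**Group sizes.** Let $s=\lceil\lambda\rceil$. Given $(z,t^0)$, edges are independent and have probability at most $C/(m\lambda)$. Counting spanning trees, the probability that some component has more than $s$ cells is at most
$$k\binom m{s+1}(s+1)^{s-1}\Big(\frac C{m\lambda}\Big)^s\le eN(eC/\lambda)^s\to0.$$
When all components have at most $s$ cells, the probability that one of them contains more than $K$ units is at most
$$\binom n{K+1}(s/N)^K\le n(eJs/N)^K\le(es/\lambda^2)^K\to0.$$
This also covers the single cells of explanation 1.

For covariate vectors that produce an oversized group, redefine the mechanism to assign treatments independently with the same $g$. This changes the joint laws by $o(1)$. Up to $o(1)$ in total variation, each explanation is now a mixture of laws in $\mathcal M_n(K)$.

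**Separation.** Let $\psi^h$ be the effect under $\mu^h$. Put $v_j=k\int_{\text{cell }j}\phi\,dQ_W$. The sum $\bar v$ of these weights over a block tends to $\int\phi$. By (A.2), $(\psi^0-\psi^1)/(\theta\eta)$ is the average of $k$ independent copies of
$$X=Z\sum_jv_j(z_j-1).$$
Symmetry and exchangeability give $EX=\bar v\,EZ^2/m$.

The law of $z$ tilts the uniform law by an increasing function of $Z^2$, so $EZ^2\ge m$. By (A.4) and the Cauchy–Schwarz inequality, $EZ^2\le Cm$. Hence $EX\ge\bar v$ and $\operatorname{Var}X\le Cm$. Since $m/k\to0$,
$$P(\psi^0-\psi^1\ge\bar v\theta\eta/2)\to1.$$

Any estimator takes the same value under both explanations. Under one of them, it errs by at least $\bar v\theta\eta/4$ with probability at least $1/2-o(1)$. Finally, $\theta\eta\asymp N^{-r}\lambda^{-4-\beta}$. □

## B Appendix: Proof of Theorem 2

We treat the arm $t=1$ and write $\mu=\mu_1$. The other arm is symmetric. Identify functions with their values at the $W_i$. Write $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|_n$. Let $\Pi_k$ be the orthogonal projection onto $V_k$, and put $\Pi=\Pi_{k_1}$.

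**Two inequalities.** Suppose that, at every point of $\{0,1\}^n$, flipping $A_j$ changes $F(A^n)$ by at most $c_j$. Apply the Efron–Stein and bounded differences inequalities (Boucheron et al. (2013), Theorems 3.1 and 6.2) to the independent groups. Since $\sum_G(\sum_{j\in G}c_j)^2\le K\sum_jc_j^2$, conditionally on $W^n$ we obtain
$$\operatorname{Var}F\le K\sum_jc_j^2,\qquad P(|F-EF|>x)\le2\exp\Big(-\frac{2x^2}{K\sum_jc_j^2}\Big).\tag{B.1}$$

**Regularity of the covariates.** Consider a dyadic cube $B$ of volume $1/k$, with $k\le k_2$. Let $p(w)$ be the vector of monomials in coordinates that rescale $B$ to the unit cube. Put
$$M_B=\frac kn\sum_{W_i\in B}p(W_i)p(W_i)^\top.$$
The cube is tiled by at least $c\log^2n$ equal subcubes to which Condition 4 applies. On each of them $p$ varies by $o(1)$. Hence $EM_B$ has eigenvalues in $[c,C]$. By Bernstein's inequality, the same holds simultaneously for all $M_B$, with different constants and with probability $1-o(1)$.

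Condition on such a $W^n$. Each cube contains at most $Cn/k$ units. The entries of $\Pi_k$ vanish across cubes and are at most $Ck/n$ in absolute value within cubes. Least squares fitting is therefore bounded in the supremum norm. It approximates a function of bounded $C^s$ norm within $Ck^{-s/d}$.

Let $\bar g=\Pi_{k_0}g$. Let $M_B(A)$ be the part of $M_B$ contributed by treated units, so that $EM_B(A)\succeq\epsilon M_B$. By (B.1), there is an event $\mathcal E$ of probability $1-o(1)$ on which $\hat g_i\in[\epsilon/2,1]$ for every $i$, and $M_B(A)\succeq c'I$ for every $k_2$-cube.

**Lipschitz versions of the fits.** Choose a function $h$, bounded together with its first two derivatives, that equals $1/x$ on $[\epsilon/2,1]$. Define
$$\omega_i=h(\hat g_i),\qquad x_i=A_i\omega_i-1.$$
Then $|x_i|\le C$. Flipping $A_j$ changes $x_j$ by at most $C$. It changes the other coordinates in the same $k_0$-cube by at most $Ck_0/n$, and leaves the rest unchanged.

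On each $k_2$-cube $B$, let $q$ be the remainder of the Taylor approximation to $\mu$, so that $|q|\le Ck_2^{-b}$. Let $\iota$ be a bounded Lipschitz map on symmetric matrices that equals the inverse on $\{M\succeq c'I\}$. Define on $B$
$$e(w)=p(w)^\top\iota\{M_B(A)\}\,\frac{k_2}n\sum_{W_j\in B}A_jp(W_j)q(W_j)-q(w).$$
Then $|e|\le Ck_2^{-b}$. Flipping $A_j$ changes $e$ only on the cube of $j$, and by at most $Ck_2^{1-b}/n$. Consequently it changes $\Pi e$ only on the $k_1$-cube of $j$, and by at most $Ck_2^{-b}k_1/n$.

Put $\xi_i=Y_i(1)-\mu(W_i)$. On $\mathcal E$ we have $\tilde\mu_1=\mu+e+T\xi$, where $T$ is the matrix of the initial outcome fit. Its absolute row and column sums are bounded, so $\|T\|_{\rm op}\le C$.

Let $f=\mu-\Pi\mu$. On $\mathcal E$, the treated-arm part of $\psi_n$ equals
$$\langle1,\mu\rangle+\langle A\omega,\xi\rangle+\langle x,f\rangle-\langle x,\Pi e\rangle-\langle\Pi x,T\xi\rangle.\tag{B.2}$$

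**The term $\langle x,f\rangle$.** At most $K$ treatments are correlated with $A_i$. Hence $|\operatorname{Cov}(A_i,\hat g_i)|\le Ck_0/J$. By (B.1), also $\operatorname{Var}\hat g_i\le Ck_0/J$. A Taylor expansion of $h$ about $\bar g_i$ gives
$$Ex_i=g_i/\bar g_i-1+O(k_0/J),\qquad |Ex_i|\le C(k_0^{-a}+k_0/J).\tag{B.3}$$

On a $k_0$-cube, $\bar g$ is a Taylor polynomial of $g$ plus a polynomial of supremum norm $O(k_0^{-a})$. Rescaling shows that its $C^\alpha$ norm on that cube is bounded. The same is then true of $g/\bar g$. The $k_1$-cubes are nested in the $k_0$-cubes, so $g/\bar g-1$ is within $Ck_1^{-a}$ of an element of $V_{k_1}$.

Since $f\perp V_{k_1}$ and $|f|\le Ck_1^{-b}$,
$$|E\langle x,f\rangle|\le Ck_1^{-b}(k_1^{-a}+k_0/J).$$
One flip changes $\langle x,f\rangle$ by at most $Ck_1^{-b}/n$. By (B.1), its variance is at most $Ck_1^{-2b}/J$.

**The term $\langle x,\Pi e\rangle$.** Flipping $A_j$ changes $(\Pi x)_i$ by at most $Ck_1/n$ if $i$ and $j$ share a $k_1$-cube. The change is at most $Ck_0/n$ if they share only a $k_0$-cube, and is zero otherwise. Thus (B.1) gives
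$$\operatorname{Var}(\Pi x)_i\le Ck_1/J,\qquad\operatorname{Var}(\Pi e)_i\le Ck_2^{-2b}k_1/J.\tag{B.4}$$
Because $\Pi$ is an orthogonal projection that does not depend on treatment,
$$E\langle x,\Pi e\rangle=\langle Ex,\Pi Ee\rangle+\frac1n\sum_i\operatorname{Cov}\{(\Pi x)_i,(\Pi e)_i\}.$$
By (B.3) and (B.4), this is at most $Ck_2^{-b}(k_0^{-a}+k_1/J)$ in absolute value. One flip changes $\langle x,\Pi e\rangle$ by at most $Ck_2^{-b}/n$, so its variance is at most $Ck_2^{-2b}/J$.

**Combining the bounds.** Since $a\ge a_*$, the two terms together are of stochastic order
$$k_1^{-b}\Big(k_1^{-a_*}+\frac{k_0}J+J^{-1/2}\Big)+k_2^{-b}\Big(k_0^{-a_*}+\frac{k_1}J\Big).\tag{B.5}$$
The choice of resolutions gives
$$k_1^{-a_*-b}\asymp J^{-b}\frac{k_1}J\asymp J^{-r},\qquad\frac{k_0}J\asymp k_1^{-a_*}\ge J^{-1/2},\qquad k_0\asymp k_1(k_1/J)^b.$$
Because $a_*\le1$, it also gives
$$J^{-b}k_0^{-a_*}\asymp k_1^{-a_*-b}(k_1/J)^{b(1-a_*)}\le CJ^{-r}.$$
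Hence (B.5) is $O(J^{-r}\log^{2b}n)$.

**Outcome noise.** Given $(W^n,A^n)$, the $\xi_i$ are independent, centered and bounded. The bounds above imply $E\|\omega-1/g\|_n^2\to0$ and $E\|\Pi x\|_n^2\to0$. Computing conditional variances on $\mathcal E$ gives
$$\langle A\omega,\xi\rangle=\langle A/g,\xi\rangle+o_P(n^{-1/2}),\qquad\langle\Pi x,T\xi\rangle=o_P(n^{-1/2}).$$
Substitution into (B.2), for both arms, proves (5.1).

**Inference.** Write $D^*=D_Y+D_W$, where $D_W=\mu_1(W)-\mu_0(W)-\psi$. The $D_W(W_i)$ are i.i.d. Given $(W^n,A^n)$, the $D_Y(O_i)$ are independent and centered. This gives the variance $\sigma^2/n$.

The sample average of any bounded function of $O_i$ has variance $O(1/J)$. The average conditional variance of the $D_Y(O_i)$ is therefore $ED_Y^2+o_P(1)$. Expand the conditional characteristic function of $n^{-1/2}\sum_iD_Y(O_i)$, and then apply the ordinary central limit theorem to $n^{-1/2}\sum_iD_W(W_i)$. This proves asymptotic normality with variance $\sigma^2$.

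Finally, $\|T\xi\|_n^2=O_P(k_2/n)$, so $\|\hat\mu_1-\mu_1\|_n=o_P(1)$. The scores (4.1) thus differ from $D^*+\psi$ by $o_P(1)$ in empirical norm, and $\sigma_n^2-\sigma^2=o_P(1)$. □

## C Appendix: Proof of Theorem 3

**Parameters.** Let $N\asymp n^{1+1/L}\log n$ and $k\asymp(nN^b)^{1/(1+a+b)}$ be powers of $2^d$. Since $a>b/L$, the ratio $n/k$ grows polynomially. Let $m$ be the smallest even integer that is at least $2n/k$. For a small constant $c_0$, put
$$\theta=c_0k^{-b},\qquad\eta=c_0k^{-a},\qquad\rho=c_0N^{-b},\qquad g_0=\frac1{2L}.$$
Then $\rho/(m\theta\eta)\asymp1$.

Use $k$ blocks and the functions $\phi,\phi^*$ of Appendix A. Choose translates $\chi_l$ of a smooth compactly supported function at scale $N^{-1/d}$, such that $\sum_l\chi_l^2=1$. Separately in each block, let $\tau=\sum_lt_l\chi_l$, where the $t_l$ are independent fair signs.

For a block with parameters $(u,v)\in[-1,1]^2$, set
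$$g=g_0(1+\eta v\phi^*),\qquad\mu_1=\tfrac12+\phi(\theta u+\rho\tau),\qquad\mu_0=\tfrac12.$$
Outcomes are binary. These functions satisfy the overlap and smoothness conditions for small $c_0$ and large $n$.

Link two units of a block if some $\chi_l$ is nonzero at both, and call the connected components *clusters*. The probability of a cluster with more than $L$ units is $O\{n(n/N)^L\}=o(1)$. With probability $1-o(1)$, every block also has at most $m$ units. Outside these events use independent assignment. From now on, fix a $W^n$ inside them.

**The uncoupled mechanism.** Independently in each cluster $S$, treat at most one unit, choosing unit $i$ with probability $g(W_i)$. Control outcomes are uninformative. The cluster's observation is therefore either $\varnothing$ or a pair $(i,y)$, giving the treated unit and its outcome. Its law is $\delta_\varnothing+\sum_{i\in S}g(W_i)\Delta_i$, where
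$$\Delta_i=\mu_1(W_i)\delta_{(i,1)}+\{1-\mu_1(W_i)\}\delta_{(i,0)}-\delta_\varnothing.$$

Let $\pi_S$ be this law averaged over the signs $t_l$. Different clusters involve different signs, so the averaged law of the block is $P_{u,v}=\bigotimes_S\pi_S$.

Each $\pi_S$ is affine in $u$ for fixed $v$, and affine in $v$ for fixed $u$. Put $\nu=1+\eta v$ and
$$\sigma_S=g_0\sum_{i\in S}\phi(W_i)\{\delta_{(i,1)}-\delta_{(i,0)}\},$$
which does not depend on $(u,v)$. Using $\phi\phi^*=\phi$, $E\tau=0$ and $E\tau^2=1$, we obtain
$$\partial_u\pi_S=\theta\nu\sigma_S,\qquad\partial_v\pi_S=\eta g_0\sum_{i\in S}\phi^*(W_i)E\Delta_i,\qquad g_0\sum_{i\in S}E\{\tau(W_i)\Delta_i\}=\rho\sigma_S.\tag{C.1}$$

**The coupled mechanism.** Place a block's clusters, in order of their smallest unit index, in the first of $m$ slots. Draw a uniform perfect matching of the slots as part of the parameter.

For matched clusters $S,S'$, keep each cluster's marginal treatment law. For $i\in S$ and $j\in S'$, set
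$$\operatorname{Cov}(A_i,A_j)=c_1g_0^2\{\tau(W_i)\phi^*(W_j)+\phi^*(W_i)\tau(W_j)\}.$$
This defines a probability law for a small constant $c_1$, because all entries of the product law are bounded below. A cluster matched to an empty slot is unchanged. Groups have at most $2L$ members, and the propensity score remains $g$.

The coupling adds $\sum_{i,j}\operatorname{Cov}(A_i,A_j)\,\Delta_i\otimes\Delta_j$ to the law of the two observations. By (C.1), their law averaged over the signs is $\pi_S\otimes\pi_{S'}+H_{SS'}$, where
$$H_{SS'}=\frac{c_1\rho}\eta\big(\sigma_S\otimes\partial_v\pi_{S'}+\partial_v\pi_S\otimes\sigma_{S'}\big).$$

Any specified $s$ disjoint pairs belong to the random matching with probability
$$x_s=\binom{m/2}s\Big/\Big\{\binom m{2s}(2s-1)!!\Big\}.$$
Expand the product over matched pairs and average over the matching. The law of the block is $\sum_{s\ge0}R_s$. Here $R_s$ is $x_s$ times the sum, over all sets of $s$ disjoint pairs of clusters, of the product with $H$ on those pairs and $\pi$ on the remaining clusters.

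By (C.1), $\nu^{-s}\partial_u^sP_{u,v}$ is the sum of the products in which an ordered list of $s$ distinct factors is replaced by $\theta\sigma_S$. Applying $\partial_v^s$ then differentiates an ordered list of $s$ other factors. Pairing the two lists counts each oriented matching $s!$ times. Therefore
$$R_s=\kappa_s\,\partial_v^s\big(\nu^{-s}\partial_u^sP_{u,v}\big),\qquad\kappa_s=\frac{x_s}{s!}\Big(\frac{c_1\rho}{\theta\eta}\Big)^s.\tag{C.2}$$
The coefficients $\kappa_s$ do not depend on $W^n$, and $\kappa_s\asymp1$ for fixed $s$.

**Truncating the expansion.** The measure $H_{SS'}$ has zero marginals, and its density relative to $\pi_S\otimes\pi_{S'}$ is bounded by $C\rho$. Products in $R_s$ that involve different sets of clusters are thus orthogonal in $L^2(P_{u,v})$. Hence
$$\Big\|\frac{dR_s}{dP_{u,v}}\Big\|_2^2\le x_s^2\binom m{2s}\{(2s-1)!!\}^2(C\rho)^{2s}=\frac{\binom{m/2}s^2}{\binom m{2s}}(C\rho)^{2s}\le(C\rho)^{2s}.$$
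With $s_0=\lceil1/b\rceil$, the sum of the terms with $s>s_0$ has total variation $o(1/n)$.

**Two priors.** Let $p$ be a smooth density with compact support in $(-1,1)$, and let $\omega>0$ be a small constant. Both priors treat the blocks independently.

Under the first prior, with probability $\omega$, draw $(u,v)$ from $p(u)p(v)$ and use the coupled mechanism. Otherwise draw $(u,v)$ uniformly and use the uncoupled mechanism.

Under the second prior, always use the uncoupled mechanism, and give $(u,v)$ the density
$$\frac{1-\omega}4+\omega\sum_{s=0}^{s_0}\kappa_s\nu^{-s}p^{(s)}(u)p^{(s)}(v)\qquad\text{on }[-1,1]^2.$$
This is positive for small $\omega$, and it integrates to one.

Integration by parts in (C.2) shows that the two mixture laws differ by $o(1/n)$ in each block. The laws of the whole data set therefore differ by $o(1)$ in total variation.

**Separation.** Since $\int up^{(s)}(u)\,du=0$ for $s\ge2$, the prior means of $uv$ differ by
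$$\omega\kappa_1\int p(v)\nu^{-2}\,dv\asymp1.$$
Consider the functional
$$\Lambda=\int(g/g_0-1)(\mu_1-\tfrac12)\,dw=\theta\eta\Big(\int\phi\Big)\frac1k\sum_{\rm blocks}uv+O(\eta\rho).$$
As $\rho=o(\theta)$, the two priors concentrate $\Lambda$ within $o(\theta\eta)$ of values that are at least $c\theta\eta$ apart. An error of order $\theta\eta$ is therefore unavoidable in estimating $\Lambda$.

The statistic $(ng_0)^{-1}\sum_iA_i(Y_i-\tfrac12)$ has mean $\psi+\Lambda$ and variance $O(1/n)$. Moreover, $\theta\eta\ge n^{-r_L}(\log n)^{-C}$, which is of larger order than $n^{-1/2}$. Subtracting an estimator of $\psi$ from this statistic gives an estimator of $\Lambda$. The lower bound thus transfers to $\psi$. □

## D Appendix: Proof of Theorem 4

**Lower bound.** In Appendix A take $k=N$, $m=1$ and $\eta=N^{-\min(a,1/2)}\lambda^{-2}$. There are no edges. Under both explanations the groups are the cells, so revealing them gives no further information.

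The propensity score under explanation 1 is admissible when $a\le1/2$. When $a>1/2$, we have $N\eta^2\to0$, and the replacement following (A.3) applies. Now $X=\bar v(1-z_1)$, so the separation is again of order $\theta\eta$. This equals $N^{-r_{\rm rec}}$ up to logarithms.

**Estimator.** Let $L=\lceil\log^2n\rceil$, and let $k\asymp J/\log^4n$ be a power of $2^d$. Assign whole groups independently and uniformly to $3L$ folds, arranged in three parts of $L$ folds each.

To score the units of part 1, fit $\hat\mu$ on $V_k$ among the treated units of part 2. Fit $\hat g_1,\ldots,\hat g_L$ on $V_k$ in the separate folds of part 3, and put
$$\omega=\sum_{s=0}^L\prod_{t=1}^s(1-\hat g_t).$$
Use the scores $\hat\mu_i+A_i\omega_i(Y_i-\hat\mu_i)$. Rotate the parts and average over all units. Subtract the corresponding estimator for the control arm.

**The weights.** Work on the covariate event of Appendix B. Normalize each fold's Gram matrices by $3Lk/n$. The contribution of a group is then $O(Lk/J)=O(\log^{-2}n)$, and so is the sum of the variances. By Bernstein's inequality, all these matrices have eigenvalues in $[c,C]$ with probability $1-o(1)$. Condition on such covariates and folds.

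The $\hat g_t$ are independent. Pointwise, they have bias $O(k^{-a})$ and variance $O(Lk/J)=o(1)$. In particular, $\|1-\hat g_t(w)\|_{L^2}\le1-\epsilon/2$ for large $n$. Telescoping the products and summing geometric series gives, uniformly in $w$,
$$|E\omega-1/g|\le Ck^{-a},\qquad E(\omega-1/g)^2=o(1),\qquad\|\partial\omega/\partial\hat g_t\|_{L^2}\le C.\tag{D.1}$$
The truncation error $O\{(1-\epsilon)^L\}$ is smaller than every power of $n^{-1}$.

**The remainder.** Condition also on the treatments in part 2. As in Appendix B, with probability $1-o(1)$ we have $\hat\mu=\mu+e+T\xi$. Here $|e|\le Ck^{-b}$, and the entries of $T$ are $O(k/n)$ within cubes and zero across cubes.

Put $x_i=A_i\omega_i-1$. The contribution of part 1 is
$$\frac1n\sum_{i\in\text{part }1}\{\mu_i+A_i\omega_i\xi_i-x_ie_i-x_i(T\xi)_i\}.$$
The vector $x$ is independent of part 2. By (D.1), $n^{-1}\sum_ix_ie_i$ has mean $O(k^{-a-b})$.

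Resampling a group $G$ in part 1 changes this sum by $O(|G|k^{-b}/n)$ in $L^2$. Since $\omega$ is affine in each $\hat g_t$, resampling a group in part 3 changes it by $O(L|G|k^{-b}/n)$ in $L^2$. The Efron–Stein inequality bounds its variance by $CL^2k^{-2b}/J$. This sum is therefore $O_P(J^{-r_{\rm rec}}\log^Cn)$.

Finally, write $x_i=(A_i-g_i)\omega_i+(g_i\omega_i-1)$. Independence across groups and (D.1) give
$$E(T^\top x)_j^2\le Ck/J+o(1)=o(1),$$
uniformly in $j$. Thus $n^{-1}\sum_ix_i(T\xi)_i=o_P(n^{-1/2})$. By (D.1), replacing $\omega_i$ by $1/g_i$ in $n^{-1}\sum_iA_i\omega_i\xi_i$ also costs $o_P(n^{-1/2})$. Summing over the three parts and both arms completes the proof. □
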